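# Bayesian Learning with Adaptive Load Allocation under Serially Dependent Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Amin and Ozdaglar proved that a Bayesian belief over finitely many cost parameters, coupled with an inertial load update, converges almost surely to a fixed point. Their theorem requires costs that are conditionally independent over time and exactly described by one parameter. We keep their dynamics and relax both requirements. Costs may be driven by a hidden Markov environment that the belief update ignores, and this environment may be periodic or depend on the load. The true parameter only has to match certain steady-state averages.

Under stability, smoothness and second-moment conditions, we prove almost sure convergence to a fixed point and find the exact exponent of each belief. The step sizes must have summable variation and decay at a rate set by the modulus of continuity of the allocation rule. Every continuous rule admits such steps. The decay condition is sharp for power laws: with $\alpha$-Hölder rules and steps $k^{-\gamma}$, $0\le\gamma\le1$, convergence holds in all of our models if and only if $\gamma>1-\alpha/2$. We apply the result to routing games with autocorrelated costs.

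**Keywords:** Bayesian learning, Serial dependence, Step sizes, Congestion games

## 1. Introduction

### 1.1. Learning dynamics

Agents repeatedly place loads on a finite set $E$ of resources. The load vector lies in a compact convex set $X\subset\mathbb R^E_{\ge0}$. An information system models the cost vector $y$ by densities $\phi^s(y|x)$, indexed by a finite set $S$. Let $\phi^s_A$ be the marginal on $A\subseteq E$. In step $k$, costs are observed on $\widehat E^k=\{e:x^k_e>0\}$, and the belief and load are updated by

$$\theta^{k+1}(s)\propto\theta^k(s)\,\phi^s_{\widehat E^k}(y^k|x^k),\tag{1a}$$

$$x^{k+1}=(1-a^k)x^k+a^kg(\theta^{k+1}).\tag{1b}$$

The prior $\theta^1$ has full support, $a^k\in(0,1]$, and the allocation rule $g:\Delta(S)\to X$ is continuous.

Theorem 4 of Wu, Amin and Ozdaglar (2020a) states that $(\theta^k,x^k)$ converges to a fixed point and that parameters distinguishable at the limit are discarded exponentially fast. It assumes that, given the past, $y^k$ has density $\phi^{s^*}(\cdot|x^k)$ for some $s^*\in S$. This excludes persistent weather, weekly patterns and congestion carried over from earlier loads.

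We leave (1) unchanged and allow such effects. Let $\omega^k$ be a hidden state in a measurable space $\Omega$, with a fixed initial value. Let $(\mathcal F_k)$ be a filtration such that $(\theta^k,x^k,\omega^k)$ is $\mathcal F_k$-measurable and $(y^k,a^k)$ is $\mathcal F_{k+1}$-measurable. Given $\mathcal F_k$, the law of $(y^k,\omega^{k+1})$ is a fixed kernel evaluated at $(x^k,\omega^k)$. We write $\mathbb E_{x,\omega}$ for expectation under this kernel, and $P_x$ for the induced transition kernel on $\Omega$.

Fix a measurable weight $V:\Omega\to[1,\infty)$. Let $\mathcal B$ be the Banach space of measurable functions with finite norm $\|f\|=\sup|f|/V$. A map from $X$ into a Banach space is *smooth* if it has a $C^2$ extension to a neighborhood of $X$.

**(B1)** *There are $\rho<1$ and $b<\infty$ with $P_xV^2\le\rho V^2+b$ for all $x\in X$. Each $P_x$ has an invariant probability $\pi_x$. With $\Pi_xf=\pi_x(f)\mathbf 1$, the operators $P_x$ and $\Pi_x$ on $\mathcal B$ are smooth in $x$, and $I-P_x+\Pi_x$ is invertible.*

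This holds with $V=1$ when $\Omega$ is finite and $P_x$ is irreducible with smooth entries. Periodic chains are allowed. It also holds for stable Gaussian autoregressions (Section 4).

For $s\in S$ and $A\subseteq E$, define

$$\lambda^A_s(y,x)=\log\frac{\phi^s_A(y|x)}{\phi^{s^*}_A(y|x)},\qquad D^A_s(x)=D_{KL}\big(\phi^{s^*}_A(\cdot|x)\,\|\,\phi^s_A(\cdot|x)\big),$$

and let $m^A_s(x,\omega)=\mathbb E_{x,\omega}\lambda^A_s$.

**(B2)** *For all $s$ and $A$, the map $x\mapsto m^A_s(x,\cdot)\in\mathcal B$ is smooth, $\sqrt{D^A_s}$ is Lipschitz, and for a constant $C$,*

$$\pi_x\big(m^A_s(x,\cdot)\big)=-D^A_s(x),\qquad \mathbb E_{x,\omega}(\lambda^A_s)^2\le C\,D^A_s(x)V(\omega)^2.$$

The identity holds whenever $\phi^{s^*}(\cdot|x)$ is the steady-state law of the cost at the constant load $x$. For Gaussian likelihoods with a common covariance, it is enough that the steady-state mean be correct.

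Since $g$ is continuous on a simplex, there is a continuous, concave, nondecreasing $\chi$ with $\chi(0)=0$ and $\|g(\theta)-g(\theta')\|\le\chi(\|\theta-\theta'\|_1)$. Put

$$\Psi(a)=\sup_{r\ge0}\{a\chi(r)-r^2\}.$$

**(B3)** *Almost surely $\sum_ka^k=\infty$, and there is a deterministic summable sequence $(\kappa_k)$ such that*

$$(a^k)^2+\Psi(a^k)+|a^{k+1}-a^k|\le\kappa_k.$$

The steps may depend on the observations. If $g$ is $\alpha$-Hölder, we can take $\chi(r)=Lr^\alpha$, and $\Psi(a)$ is then a constant multiple of $a^{2/(2-\alpha)}$. For Lipschitz $g$ and deterministic nonincreasing steps, (B3) is thus the Robbins–Monro condition.

Every continuous $g$ admits steps satisfying (B3). Indeed, for each $\delta>0$ there is $L$ with $\chi(r)\le\delta+Lr$, so $\Psi(a)/a\to0$ as $a\to0$. Choose increasing integers $N_n$ with $N_n\Psi(1/N_n)+1/N_n\le2^{-n}$, and use $N_n$ steps of size $1/N_n$ in the $n$-th block.

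### 1.2. Contributions and related literature

In Section 2 we prove convergence to a fixed point under (B1)–(B3), with exact exponents. In Section 3 we show that the decay requirement in (B3) is sharp for power laws. In Section 4 we obtain convergence to Wardrop equilibrium, with a rate for the load, under correlated costs.

For independent and correctly specified costs, the original theorem needs neither smoothness nor vanishing steps, and we do not replace it in that case. Our contribution is to extend its conclusions to dependent costs and to determine the restriction on steps that this requires.

The closest results are Wu and Amin (2019) and Wu, Amin and Ozdaglar (2020a, 2020b, 2022). The last two treat heterogeneous steps, intermittent belief updates and general strategy updates in continuous games. All of them use the martingale property of likelihood ratios, which fails here.

Kaji, Kandori and Yamamoto (2026) study a continuum of parameters with independent Gaussian noise. The misspecified learning models of Esponda, Pouzo and Yamamoto (2021), Fudenberg, Lanzani and Strack (2021), and Frick, Iijima and Ishii (2023) also have conditionally independent outcomes. Borkar and Varaiya (1979) and Esponda and Pouzo (2021) allow a Markov state, but the learner observes and models it. Shalizi (2009) considers dependent data generated without feedback from the belief. To our knowledge, no earlier convergence theorem for (1) allows dependence that the update ignores.

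It is well known in system identification that feedback and unmodeled correlation together bias estimates (Ljung, 1999). Our use of the Poisson equation comes from stochastic approximation (Benveniste, Métivier and Priouret, 1990), where iterating it is also familiar from bias calculations (Lauand and Meyn, 2023). Those convergence results do not apply directly, because the log-belief recursion has no vanishing gain. The main additional step is to show that the accumulated bias is bounded by a sublinear function of itself.

## 2. Convergence Result and Properties of the Limit

We use the characterization of fixed points in Proposition 3 of Wu, Amin and Ozdaglar (2020a).

**Definition 1 (Fixed point)** *A state $(\bar\theta,\bar x)$ with $\bar\theta(s^*)>0$ is a fixed point if $\bar x=g(\bar\theta)$ and $\bar\theta(s)=0$ whenever $D^A_s(\bar x)>0$ for $A=\{e:\bar x_e>0\}$.*

**Theorem 2** *Assume (B1)–(B3). From every initial condition, the following statements hold with probability 1.*

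*(i) The sets $\widehat E^k$ are eventually equal to a set $\bar E$, and $(\theta^k,x^k)$ converges to a fixed point $(\bar\theta,\bar x)$ with $\bar\theta(s^*)>0$.*

*(ii) For every $s$, we have $\bar\theta(s)>0$ if and only if $\sum_kD^{\bar E}_s(x^k)<\infty$. When this sum diverges,*

$$\log\theta^k(s)=-(1+o(1))\sum_{j<k}D^{\bar E}_s(x^j).$$

*(iii) For every $s$,*

$$\lim_{k\to\infty}\frac1k\log\theta^k(s)=-D^{\bar E}_s(\bar x).$$

Serial dependence therefore leaves the exponent unchanged. When $\bar E$ is the support of $\bar x$, part (iii) is formula (5) of Wu, Amin and Ozdaglar (2020a). When $\bar E=E$, it is the formula in their Proposition 7. In general the exponent must be computed on $\bar E$, because a resource whose load tends to zero can remain observed. Part (ii) also covers parameters that disappear subexponentially.

The proof rests on two lemmas. Fix $s$ and $A$, suppress these indices, and write

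$$\lambda_j=\lambda(y^j,x^j),\qquad D_j=D(x^j),\qquad I_k=\sum_{j<k}D_j,$$

$$V_j=V(\omega^j),\qquad \Delta_j=\|\theta^{j+1}-\theta^j\|_1.$$

These quantities are defined at all times, whether or not $A$ is the observed set. Below, $C$ denotes deterministic constants and $K$ denotes almost surely finite random constants. Both may change from line to line.

The function $D$ is bounded, and $\|x^{j+1}-x^j\|\le Ca^j$. The drift inequality in (B1) gives $\sup_j\mathbb EV_j^2<\infty$. Hence, with $\kappa_0=0$,

$$\mathbb E\sum_j(\kappa_{j-1}+\kappa_j)V_{j+1}^2<\infty.\tag{2}$$

**Lemma 3** *We have $\mathbb E\sum_jD_jV_j^2(1+I_j)^{-3/2}<\infty$. Consequently, almost surely,*

$$\sum_{j:\,I_j\le t}\lambda_j^2\le K(1+t)^{3/2}\qquad\text{for all }t\ge0.\tag{3}$$

**Proof.** Put $c_j=D_j(1+I_j)^{-3/2}$. Since $D$ is bounded, comparison with $\int_0^\infty(1+t)^{-3/2}dt$ gives $\sum_jc_j\le C$.

Choose $\delta>0$ with $(1+\delta)\rho<1$. As $\sqrt D$ is Lipschitz, $D_{j+1}\le(1+\delta)D_j+C\kappa_j$. Thus $c_{j+1}\le(1+\delta)c_j+C\kappa_j$. Since $c_j$ is $\mathcal F_j$-measurable,

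$$\mathbb E[c_{j+1}V_{j+1}^2]\le(1+\delta)\rho\,\mathbb E[c_jV_j^2]+C\,\mathbb Ec_j+C\kappa_j.$$

Summing over $j\le n$ and rearranging bounds the partial sums uniformly in $n$. This proves the first claim. By (B2), $\sum_j\lambda_j^2(1+I_j)^{-3/2}$ then has finite expectation, which implies (3). ∎

Call a random sequence *negligible* if, almost surely, it has a finite limit when $I_\infty<\infty$ and is $o(I_k)$ when $I_\infty=\infty$. Convergent sequences are negligible, as are finite sums of negligible sequences.

**Lemma 4** *There are a negligible sequence $T_k$ and random variables $e_j$ such that*

$$\sum_{j<k}\lambda_j=-I_k+T_k+\sum_{j<k}e_j,\qquad |e_j|\le Ca^jV_{j+1}\chi(\Delta_j).\tag{4}$$

**Proof.** Let $R_x=(I-P_x+\Pi_x)^{-1}(I-\Pi_x)$. This operator is smooth in $x$, and

$$(I-P_x)R_x=I-\Pi_x,\qquad \Pi_xR_x=0.$$

We apply it twice.

*First application.* Set $h(x)=R_xm(x)$. Then $h$ is smooth, and (B2) gives

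$$h-P_xh=m+D,\qquad \pi_x(h(x))=0,\qquad \|h(x)\|\le C\sqrt{D(x)}.\tag{5}$$

Define

$$M_j=\lambda_j+D_j+h(x^j,\omega^{j+1})-h(x^j,\omega^j).$$

By (5), $\mathbb E[M_j|\mathcal F_j]=0$ and $\mathbb E[M_j^2|\mathcal F_j]\le CD_jV_j^2$. Telescoping gives

$$\sum_{j<k}\lambda_j=-I_k+\sum_{j<k}M_j+h(x^1,\omega^1)-h(x^k,\omega^k)+\sum_{j<k}r_j,\tag{6}$$

where $r_j=h(x^{j+1},\omega^{j+1})-h(x^j,\omega^{j+1})$.

By Lemma 3, $\sum_jM_j(1+I_j)^{-3/4}$ is an $L^2$-bounded martingale, so it converges. Abel's test when $I_\infty<\infty$, and Kronecker's lemma otherwise, show that $\sum_{j<k}M_j$ is negligible. Lemma 3 also gives

$$|h(x^k,\omega^k)|\le C\sqrt{D_k}\,V_k=o\big((1+I_k)^{3/4}\big),$$

so this term is negligible too.

The direct estimate $|r_j|\le Ca^jV_{j+1}$ is not summable, so we expand further. Put

$$u^j=g(\theta^j)-x^j,\qquad v^j=a^{j-1}u^j,\qquad f=\nabla_xh.$$

For $j\ge2$, the vector $v^j$ is $\mathcal F_j$-measurable. Equation (1b) gives $x^{j+1}-x^j=v^{j+1}+O((a^j)^2)$. By Taylor's formula,

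$$r_j=f(x^{j+1},\omega^{j+1})\cdot v^{j+1}+O(\kappa_jV_{j+1}).$$

By (2), the errors are summable and $a^{k-1}V_k\to0$. Therefore $\sum_{j<k}r_j$ differs by a convergent sequence from

$$\sum_{2\le j<k}f(x^j,\omega^j)\cdot v^j.\tag{7}$$

*Second application.* Define, componentwise, $\bar f(x)=\pi_x(f(x))$ and $H(x)=R_xf(x)$. The map $H$ is bounded and Lipschitz in the norm of $\mathcal B$. Put

$$N_j=\big[H(x^j,\omega^{j+1})-(P_{x^j}H(x^j))(\omega^j)\big]\cdot v^j.$$

Since $f-\bar f=H-P_xH$, the $j$-th term of (7) equals

$$\begin{aligned}
&\bar f(x^j)\cdot v^j+N_j\\
&\quad+\big[H(x^j,\omega^j)\cdot v^j-H(x^{j+1},\omega^{j+1})\cdot v^{j+1}\big]\\
&\quad+\big[H(x^{j+1},\omega^{j+1})\cdot v^{j+1}-H(x^j,\omega^{j+1})\cdot v^j\big].
\end{aligned}\tag{8}$$

We treat the four terms in order.

Differentiate $\pi_x(h(x))=0$ along the segment from $x^j$ to $g(\theta^j)$, which lies in $X$. Smoothness of $\Pi_x$ and (5) give

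$$|\bar f(x^j)\cdot u^j|\le C\|h(x^j)\|\le C\sqrt{D_j}.$$

By Cauchy–Schwarz, $\sum_{2\le j<k}|\bar f(x^j)\cdot v^j|\le C\sqrt{I_k}$. The sum of the first terms is thus negligible.

The $N_j$ are martingale differences with $\mathbb EN_j^2\le C\kappa_{j-1}$, so their sum converges.

The first bracket telescopes, and its terminal term tends to zero because $a^{k-1}V_k\to0$.

For the last bracket, use

$$v^{j+1}-v^j=a^j\big(g(\theta^{j+1})-g(\theta^j)\big)-a^j(x^{j+1}-x^j)+(a^j-a^{j-1})u^j.$$

Together with the Lipschitz bound on $H$, this shows that the bracket equals $e_j+O((\kappa_{j-1}+\kappa_j)V_{j+1})$, where

$$e_j=a^jH(x^{j+1},\omega^{j+1})\cdot\big(g(\theta^{j+1})-g(\theta^j)\big).$$

The error is summable by (2), and $e_j$ has the stated bound. Set $e_1=0$ and combine (6)–(8). ∎

**Proof of Theorem 2.** Work on the probability-one event where (2) gives a finite sum and both lemmas hold for all the finitely many pairs $(s,A)$. We proceed in three steps.

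*Step 1: reduction to one observed set.* Since $a^k\to0$, eventually $a^k<1$. From then on, (1b) shows that $\widehat E^k$ is nondecreasing. It therefore equals a set $\bar E$ from some time $k_1$ onward.

Use the lemmas with $A=\bar E$, and restore the index $s$. Put

$$z^k_s=\log\frac{\theta^k(s)}{\theta^k(s^*)},\qquad G_k=\sum_{j<k}a^jV_{j+1}\chi(\Delta_j),\qquad Q_k=\sum_{j<k}\Delta_j^2.$$

For $k\ge k_1$, the difference $z^k_s-\sum_{j<k}\lambda_{s,j}$ is a finite constant. A negligible sequence is at most $K+I_{s,k}/2$. Hence (4) gives

$$z^k_s\le K-\tfrac12I_{s,k}+CG_k\qquad\text{for all }s,k.\tag{9}$$

*Step 2: the accumulated bias is finite.* We bound $G_k$ in terms of $Q_k$, and then $Q_k$ in terms of $G_k$.

For $\eta\in(0,1]$ and $w\ge1$, concavity gives $\chi(r)\le(w/\eta)\chi(\eta r/w)$. By the definition of $\Psi$,

$$aw\chi(r)\le\frac{w^2}{\eta}\Psi(a)+\eta r^2.$$

Thus $G_k\le K/\eta+\eta Q_k$ for every $\eta\in(0,1]$, by (2) and (B3). Taking $\eta=(1+Q_k)^{-1/2}$ yields

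$$G_k\le K\sqrt{1+Q_k}.\tag{10}$$

Next, regard $\theta$ as a function of $(z_s)_{s\ne s^*}$. Then

$$\|\partial\theta/\partial z_s\|_1\le2\theta(s)\le2\min\{1,e^{z_s}\}.$$

Integrate along the segment from $z^j$ to $z^{j+1}$. For $k_1\le j<k$, (9) bounds the $s$-coordinate at both endpoints by $(B_k-I_{s,j})/2$, where $B_k=2K+2CG_k\ge0$. Hence

$$\Delta_j^2\le4|S|\sum_{s\ne s^*}\min\{1,e^{B_k-I_{s,j}}\}\lambda_{s,j}^2.$$

Now $\min\{1,e^{B-I}\}=\int_B^\infty e^{B-t}\mathbf 1\{I\le t\}\,dt$. Summing over $j$ and using (3), we obtain

$$Q_k\le K+K\int_{B_k}^\infty e^{B_k-t}(1+t)^{3/2}dt\le K(1+G_k)^{3/2}.\tag{11}$$

Together, (10) and (11) give $G_k\le K(1+G_k)^{3/4}$, with $K$ independent of $k$. So $G_k$ is bounded, and $\sum_je_{s,j}$ converges absolutely for every $s$.

*Step 3: identification of the limit.* By (4), $z^k_s$ has a finite limit if $I_{s,\infty}<\infty$. Otherwise $z^k_s/I_{s,k}\to-1$. Hence $\theta^k\to\bar\theta$ with $\bar\theta(s^*)>0$, and (ii) follows.

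Put $\bar x=g(\bar\theta)$. Since $\prod_{j\ge n}(1-a^j)=0$ for every $n$, iteration of (1b) gives

$$\limsup_k\|x^k-\bar x\|\le\sup_{j>n}\|g(\theta^j)-g(\bar\theta)\|.$$

The right side tends to zero as $n\to\infty$, so $x^k\to\bar x$. Continuity of $D^{\bar E}_s$ gives $I_{s,k}/k\to D^{\bar E}_s(\bar x)$, which proves (iii).

Finally, the support of $\bar x$ is contained in $\bar E$, and taking marginals cannot increase KL divergence. Thus (iii) forces $\bar\theta(s)=0$ for every parameter distinguishable on that support. This proves (i). ∎

## 3. Necessity of slow strategy updates

The function $\Psi$ has a simple interpretation. A belief change of size $r$ can shift the load by $a\chi(r)$, in a direction correlated with the next cost. A wrong parameter can gain that much log-likelihood while the KL loss is of order $r^2$. The next theorem shows that this gain can sustain permanent oscillation.

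**Theorem 5** *Let $\alpha\in(0,1]$, and let the deterministic steps $a^k\in(0,1]$ satisfy*

$$|1/a^{k+1}-1/a^k|=O(k^{-\alpha/2}).$$

*There are a model satisfying (B1) and (B2), an $\alpha$-Hölder rule $g$, and an initial condition for which, with probability 1, neither $\theta^k$ nor $x^k$ converges. The model has three parameters, three resources and a two-state periodic environment. Its steady-state cost density is exactly $\phi^{s^*}$.*

**Proof.** *The model.* Write $x=(1,1,1)+p$ with $p\in[-\frac12,\frac12]^3$, so that all resources are used. Let $\omega^k=(-1)^k$. Given $\omega=\pm1$, the cost $y_1$ is uniform on $J_\pm$, where $J_-=[0,1)$ and $J_+=[1,2)$. The other costs are independent and uniform on $[0,1]$, both in truth and under every parameter.

Take $S=\{s^*,s_1,s_2\}$. Under $s^*$, the density of $y_1$ is $1/2$ on $J_\pm$. Under $s_i$, it is $(1\pm p_i)/2$. Then (B1) holds with $V=1$. For observed sets containing resource 1,

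$$\lambda_{s_i}=\log(1+\omega p_i),\qquad D_{s_i}=-\tfrac12\log(1-p_i^2).$$

For other sets both vanish. Thus (B2) holds. The log-odds $z_i$ of $s_i$ against $s^*$ obey

$$z_i^{k+1}-z_i^k=\log(1+\omega^kp_i^k).\tag{12}$$

*The trajectory.* We prescribe a solution and then construct $g$. Fix $\delta\in(0,1]$. Constants in $O(\cdot)$ will not depend on $\delta$. Set

$$z_1^k=\delta\sin\log k,\qquad z_2^k=\delta\omega^kk^{-1/2},$$

$$\nu_k=z_1^{k+1}-z_1^k,\qquad \varepsilon_k=\delta\big(k^{-1/2}+(k+1)^{-1/2}\big),$$

and

$$p^k=\Big(\omega^k(e^{\nu_k}-1),\ -\sinh\varepsilon_k+\omega^k(\cosh\varepsilon_k-1),\ z_1^k\Big).$$

Then (12) holds. Let $\theta^k$ be the belief with these log-odds. Equation (1b) holds provided that $g(\theta^{k+1})=(1,1,1)+U^k$, where

$$U^k=p^k+(p^{k+1}-p^k)/a^k.$$

*Regularity of the required values.* Call a sequence *tame* if it is $O(\delta k^{-\alpha/2})$ and its first difference is $O(\delta k^{-1-\alpha/2})$.

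The hypothesis gives $1/a^k=O(k^{1-\alpha/2})$. So if $b_k=O(\delta/k)$ has first difference $O(\delta/k^2)$, both $b_k$ and $b_k/a^k$ are tame. This applies to

$$\nu_k,\qquad e^{\nu_k}-1,\qquad \cosh\varepsilon_k-1,\qquad \sinh\varepsilon_{k+1}-\sinh\varepsilon_k,$$

and to their shifts by one index. The sequence $\sinh\varepsilon_k$ is also tame. Therefore each coordinate of

$$W^k=U^k-(0,0,z_1^{k+1})$$

has the form $b_k+\omega^kb'_k$ with $b_k$ and $b'_k$ tame. In particular, $p^k$ and $U^k$ are $O(\delta)$. Fix $\delta$ small enough that they lie in $[-\frac12,\frac12]^3$.

Let $j<k$. If $j$ and $k$ have opposite parity, then

$$\|W^j-W^k\|\le Cj^{-\alpha/2},\qquad |z_2^{j+1}-z_2^{k+1}|\ge\delta(j+1)^{-1/2}.$$

If they have the same parity, summing first differences gives

$$\|W^j-W^k\|\le C\big((j+1)^{-\alpha/2}-(k+1)^{-\alpha/2}\big)\le C\big((j+1)^{-1/2}-(k+1)^{-1/2}\big)^\alpha.$$

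In both cases, $\|W^j-W^k\|\le C|z_2^{j+1}-z_2^{k+1}|^\alpha$.

The beliefs $\theta^k$ are distinct and stay in a compact subset of the interior of the simplex, where log-odds are Lipschitz. Hence $\theta^{k+1}\mapsto U^k$ is $\alpha$-Hölder. A real Hölder function extends from any subset of a metric space with the same constant (McShane, 1934). Extend each coordinate, truncate it to $[-\frac12,\frac12]$, and add 1. This defines $g$.

Started at $(\theta^1,x^1)$, the dynamics follows the prescribed trajectory by induction. Both $z_1^k$ and $x_3^k-1$ equal $\delta\sin\log k$, which does not converge. ∎

**Corollary 6** *Fix $\alpha\in(0,1]$ and $a^k=k^{-\gamma}$ with $\gamma\in[0,1]$. The state converges almost surely for every model satisfying (B1) and (B2), every $\alpha$-Hölder $g$ and every initial condition if and only if $\gamma>1-\alpha/2$.*

**Proof.** If $\gamma>1-\alpha/2$, then (B3) holds and Theorem 2 applies. Otherwise $(k+1)^\gamma-k^\gamma=O(k^{-\alpha/2})$, and Theorem 5 applies. ∎

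The sharpness proof uses a periodic environment. We do not determine the threshold within the smaller class of aperiodic environments. Convergence can fail in that class too, as the following example with unit steps shows.

**Example 7** Let $\Omega=\{0,1\}$. From state 0 the chain moves to either state with probability $1/2$, and from state 1 it moves to 0. There is one resource, $X=[\frac12,\frac43]$, and the cost is uniform on $[\omega,\omega+1)$.

The parameter $s^*$ gives the intervals $[0,1)$ and $[1,2)$ their stationary masses $(\frac23,\frac13)$, spread uniformly. A second parameter gives them masses $(\frac{2x}3,1-\frac{2x}3)$. Assumptions (B1) and (B2) hold. The odds $w$ of the second parameter are multiplied by $x$ in state 0 and by $3-2x$ in state 1.

Take $a^k=1$ and any Lipschitz $g$ with the following values.

| $w$ | $1$ | $11/10$ | $4/5$ | $13/10$ |
|---|---|---|---|---|
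| $g$ | $11/10$ | $10/11$ | $5/4$ | $10/13$ |

Start at $w=1$ and $x=11/10$. From $1$, the odds move to $11/10$ or $4/5$. From $11/10$, they move to $1$ or $13/10$. The values $4/5$ and $13/10$ arise only after state 1, so the next state is 0 and the odds return to $1$. The belief and the load change at every step within finite sets, so neither converges.

## 4. Learning in congestion games with correlated costs

Let $X$ be the polytope of feasible loads in a nonatomic routing game. Assume that each latency $\ell^s_e$ is smooth with derivative at least $\mu>0$, and put $\ell^\theta=\sum_s\theta(s)\ell^s$. Let $g(\theta)$ be the Wardrop load, that is, the unique point of $X$ satisfying

$$\langle\ell^\theta(g(\theta)),x-g(\theta)\rangle\ge0\qquad\text{for all }x\in X.\tag{13}$$

The information system uses the likelihoods $N(\ell^s(x),\Sigma)$, with $\Sigma$ positive definite. The actual costs are $y^k=\ell^{s^*}(x^k)+\xi^k$. We make the following assumption on the noise.

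**(B4)** *The environment satisfies (B1). Each coordinate of $\beta(x,\omega)=\mathbb E_{x,\omega}\xi$ is a smooth $\mathcal B$-valued map, $\pi_x(\beta(x))=0$, and $\mathbb E_{x,\omega}\|\xi\|^2\le CV(\omega)^2$.*

The noise need not be Gaussian or have covariance $\Sigma$.

One example is $\xi^k=\Gamma\xi^{k-1}+\zeta^k$, where $\Gamma$ has spectral radius below 1 and the $\zeta^k$ are i.i.d. centered nondegenerate Gaussians. Take $\omega^k=\xi^{k-1}$ and $V(\omega)^2=1+\omega^\top M\omega$, where $M=\Gamma^\top M\Gamma+I$. The drift inequality holds, and compact sets are small. The geometric ergodic theorem (Meyn and Tweedie, 2009, Theorem 16.0.1) then gives $\|P^n-\Pi\|\to0$ geometrically on $\mathcal B$. Thus $I-P+\Pi$ has inverse $I+\sum_{n\ge1}(P^n-\Pi)$, and (B4) follows.

**Proposition 8** *Assume (B4). Let $a^k\in(0,1)$ be deterministic and nonincreasing, with $\sum_ka^k=\infty$ and $\sum_k(a^k)^2<\infty$. Almost surely, $x^k$ converges to the Wardrop load $\bar x$ under $s^*$ on the network of resources that are ever used, and*

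$$\|x^k-\bar x\|=O\Big(\prod_{j<k}(1-a^j)\Big),$$

*with a random constant. If $x^1_e>0$ for every $e$, then $\bar x$ is the complete-information Wardrop load of the whole network.*

**Proof.** For $d=(\ell^s(x)-\ell^{s^*}(x))_A$, we have

$$D^A_s=\tfrac12d^\top\Sigma_A^{-1}d,\qquad \lambda^A_s=d^\top\Sigma_A^{-1}\xi_A-D^A_s.$$

Thus (B4) implies (B2). Adding the inequalities (13) for two beliefs gives

$$\mu\|g(\theta)-g(\theta')\|\le\|\ell^\theta(g(\theta'))-\ell^{\theta'}(g(\theta'))\|\le C\|\theta-\theta'\|_1.$$

So $g$ is Lipschitz, (B3) holds, and Theorem 2 applies. Since every $a^k<1$, the set $\bar E$ consists of all resources ever used.

Let $S'$ be the set of parameters whose latencies at $\bar x$ differ from those of $s^*$ somewhere on $\bar E$. By Theorem 2(iii), $\theta^k(S')$ tends to zero exponentially. Hence $\ell^{\bar\theta}(\bar x)$ and $\ell^{s^*}(\bar x)$ agree on $\bar E$. By (13), $\bar x$ is the Wardrop load under $s^*$ among loads supported on $\bar E$.

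For $k\ge2$, the load $g^k=g(\theta^k)$ is also supported on $\bar E$, by (1b). The two equilibrium inequalities give

$$\mu\|g^k-\bar x\|^2\le\langle\ell^{s^*}(\bar x)-\ell^{\theta^k}(\bar x),\,g^k-\bar x\rangle\le C\,\theta^k(S')\,\|g^k-\bar x\|.$$

Thus $g^k-\bar x$ is exponentially small. Put $L_k=\prod_{j<k}(1-a^j)$, which is $e^{-o(k)}$ because $a^k\to0$. By (1b), the increments of $(x^k-\bar x)/L_k$ are $a^k(g^{k+1}-\bar x)/L_{k+1}$. These are summable, which proves the rate. If $x^1$ uses every resource, then $\bar E=E$. ∎

The factor $\prod_{j<k}(1-a^j)$ is the rate at which (1b) approaches equilibrium when $s^*$ is known. In this setting, learning from correlated costs does not worsen that asymptotic order.
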